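\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{example}{Example}

\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ABF}{\mathsf{ABF}}
\newcommand{\Atoms}{\mathcal{A}}
\newcommand{\naf}{{\sim}}
\newcommand{\MP}{\textsf{[MP]}}
\newcommand{\Res}{\textsf{[Res]}}
\newcommand{\RBC}{\textsf{[RBC]}}

\begin{document}

\title{A Short Proof of the Argumentative Characterization\\
of Disjunctive Stable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heyninck and Arieli showed that the two-valued stable models of a finite
propositional disjunctive logic program with nonempty rule heads correspond to
the stable extensions of an assumption-based argumentation framework. The logic
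of the framework consists of modus ponens, resolution and reasoning by cases.
We give a short, self-contained proof of this theorem. It uses one induction on
derivations and one choice of a maximal set of atoms, and it needs no
completeness theorem for the logic. The same proof covers infinite sets of such
rules, as well as extended disjunctive programs under the paraconsistent stable
semantics.
\end{abstract}

\section{Introduction}

In assumption-based argumentation (ABA)~\cite{BDKT97}, the negation-as-failure
literals of a logic program are read as assumptions, and an assumption $\naf p$
is attacked by deriving $p$. For normal programs, this reading turns stable
models into stable extensions, with modus ponens as the only inference
rule~\cite{BDKT97,CS17}. A disjunctive logic program (DLP) requires more, since
its rules produce disjunctions, whereas an attack requires an atom. Heyninck
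and Arieli~\cite{HA19,HA25} showed that the correspondence is restored by two
further inference rules, resolution and reasoning by cases.

The main difficulty is to show that every atom of a stable model is derivable
from the program together with the assumptions that the model satisfies.
In~\cite{HA25} this is approached through a general completeness lemma for the
three inference rules. This leads to the question considered here:
\emph{can the required derivations be obtained directly from the minimality of
a stable model?}

They can. Suppose that an atom $p$ of a stable model $M$ is not derivable, and
add atoms of $M$ to the premises for as long as $p$ stays underivable. The added
atoms form a proper subset of $M$, so they violate a rule of the reduct.
Reasoning by cases on the head of that rule then derives $p$ after all.

\paragraph{The structure of the paper}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} states
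the theorem and proves it; the whole proof is in Section~\ref{sec:proof}.
Section~\ref{sec:extended} treats explicit negation, and
Section~\ref{sec:related} compares the argument with earlier ones.

\paragraph{Relations with previous work}
The translation, the theorem and its corollary for extended programs are due to
Heyninck and Arieli~\cite[Propositions~2--4]{HA25}.\footnote{Numbered
references to~\cite{HA25} follow its revised preprint.} Our contribution is the
proof. Theirs passes through five lemmas and two corollaries, which include
three inductions on derivations and the construction of a countermodel from
minimal derivable disjunctions. Ours has a single lemma. Its two devices are
familiar from elsewhere: a maximal set that fails to derive a given formula, as
in Lindenbaum's lemma, and evaluation in a pair of sets of atoms, as in Pearce's
here-and-there account of stable models~\cite{Pe97}.

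\section{Preliminaries}
\label{sec:prelim}

\subsection{Assumption-Based Argumentation}

We use the frameworks of~\cite{BDKT97} in the form adopted in~\cite{HA25}. A
\emph{logic} is a pair $\mathfrak L=\tup{\mathcal L,\vdash}$, where $\vdash$ is
a reflexive, monotonic and transitive consequence relation on the language
$\mathcal L$. Commas to the left of $\vdash$ denote unions.

\begin{definition}
\label{def:abf}
An \emph{assumption-based framework} $\tup{\mathfrak L,\Gamma,\Lambda,-}$
consists of a logic, a set $\Gamma$ of strict premises, a set $\Lambda$ of
defeasible assumptions, and a map that gives each $\psi\in\Lambda$ a finite set
$-\psi$ of contraries.\footnote{In~\cite{HA25} it is also required that $\Gamma$
and $\Lambda$ be distinct and countable, that $\Gamma$ be consistent, and that
$\Lambda$ be nonempty. We make no use of these conditions.} A set
$\mathcal E\subseteq\Lambda$ \emph{attacks} $\psi\in\Lambda$ if
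$\Gamma,\mathcal E\vdash\phi$ for some $\phi\in-\psi$. It is a \emph{stable
extension} if it attacks no member of $\mathcal E$ and every member of
$\Lambda\setminus\mathcal E$.
\end{definition}

By monotonicity, the first of these two requirements is equivalent to saying
that no subset of $\mathcal E$ attacks a member of $\mathcal E$.

\subsection{Disjunctive Logic Programs}

The letters $p,q,r,s$ denote propositional atoms, and for a set $C$ of atoms we
write $\naf C=\{\naf q\mid q\in C\}$. A \emph{disjunction} is a formula
$p_1\vee\dots\vee p_n$ with $n\geq1$; in particular, every atom is a
disjunction. In set-theoretic expressions, a disjunction stands for the set of
its atoms.

\begin{definition}
\label{def:dlp}
A \emph{rule} has the form $B,\naf C\to H$, where $B$ and $C$ are finite,
possibly empty sets of atoms and $H$ is a disjunction. Its \emph{body} is
$B\cup\naf C$ and its \emph{head} is $H$. A \emph{disjunctive logic program}
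$\pi$ is a finite set of rules, and $\Atoms(\pi)$ is the set of atoms occurring
in it.
\end{definition}

\begin{definition}[\cite{GL91,Pr91}]
\label{def:stable}
The \emph{reduct} of $\pi$ by a set $M$ of atoms is
\[
  \pi^M=\{\,B\to H \mid (B,\naf C\to H)\in\pi,\ C\cap M=\emptyset\,\}.
\]
A set $N$ of atoms \emph{violates} $B\to H$ if $B\subseteq N$ and
$H\cap N=\emptyset$. It is a \emph{model} of $\pi^M$ if it violates no rule of
$\pi^M$. The set $M$ is a \emph{stable model} of $\pi$ if it is a
$\subseteq$-minimal model of $\pi^M$.
\end{definition}

Every stable model is contained in $\Atoms(\pi)$, since removing the other atoms
from a model of $\pi^M$ leaves a model.

\section{Representation of DLP by ABA}
\label{sec:main}

\subsection{The Translation}

From now on, $\mathcal L$ consists of the disjunctions, the negated atoms
$\naf p$, and the rules. We write the logic
$\mathfrak L=\tup{\mathcal L,\vdash}$ of~\cite{HA25} with its premises
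displayed, so that the scope of the hypotheses in reasoning by cases is
explicit.

\begin{definition}
\label{def:logic}
The relation $\vdash$ is the smallest one such that $\Delta\vdash\phi$ whenever
$\phi\in\Delta$, and such that the following hold for all disjunctions $H,H'$.
\begin{description}
\item[\MP] If $\Delta\vdash(B,\naf C\to H)$, and $\Delta\vdash l$ for every
  $l\in B\cup\naf C$, then $\Delta\vdash H$.
\item[\Res] If $\Delta\vdash H$, and $H'$ results from $H$ by deleting
  consecutive disjuncts $q_1,\dots,q_n$ such that $\Delta\vdash\naf q_i$ for
  every $i$, then $\Delta\vdash H'$.
\item[\RBC] If $\Delta\vdash q_1\vee\dots\vee q_n$, and $\Delta,q_i\vdash H$ for
  every $i$, then $\Delta\vdash H$.
\end{description}
\end{definition}

Repeated use of \Res\ deletes any chosen occurrences of atoms whose negations
are derivable, provided that at least one disjunct remains. For $n=1$, \RBC\ is
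an instance of transitivity.

\begin{definition}
The framework \emph{induced} by a program $\pi$ is
$\ABF(\pi)=\tup{\mathfrak L,\pi,\naf\Atoms(\pi),-}$, where $-\naf p=\{p\}$. For
$M\subseteq\Atoms(\pi)$ we put $\overline M=\naf(\Atoms(\pi)\setminus M)$.
\end{definition}

Every set of assumptions equals $\overline M$ for exactly one
$M\subseteq\Atoms(\pi)$. The following theorem therefore gives a bijection
between stable models and stable extensions.

\begin{theorem}[Heyninck and Arieli]
\label{thm:main}
Let $\pi$ be a disjunctive logic program and let $M\subseteq\Atoms(\pi)$. Then
$M$ is a stable model of $\pi$ iff $\overline M$ is a stable extension of
$\ABF(\pi)$.
\end{theorem}

\begin{example}
The program $\{\naf s\to p\vee q\vee r,\ p\to q,\ q\to p\}$ has the stable
models $\{r\}$ and $\{p,q\}$. For $M=\{p,q\}$ we have
$\overline M=\{\naf r,\naf s\}$. Here \MP\ yields $p\vee q\vee r$, and \Res\
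shortens it to $p\vee q$. Either case yields both $p$ and $q$, so by \RBC\ the
set $\overline M$ attacks $\naf p$ and $\naf q$. The proof of
Proposition~\ref{prop:to} uses the inference rules in this same order.
\end{example}

\subsection{Proof of Correctness}
\label{sec:proof}

Fix $\pi$ and $M\subseteq\Atoms(\pi)$, and let $\Theta=\pi\cup\overline M$. By
Definition~\ref{def:abf}, $\overline M$ is a stable extension exactly when
\begin{equation}
\label{eq:fix}
  M=\{\,p\in\Atoms(\pi)\mid\Theta\vdash p\,\}.
\end{equation}
Whenever the premises include $\Theta$, we may apply \MP\ to the rules of
$\pi^M$. Indeed, each such rule $B\to H$ comes from a rule $B,\naf C\to H$ of
$\pi$ with $\naf C\subseteq\overline M$.

\begin{lemma}
\label{lem:sound}
If $N\subseteq M$ is a model of $\pi^M$ and $\Theta\vdash p$, then $p\in N$.
\end{lemma}

\begin{proof}
Call a disjunction \emph{true} if it meets $N$, call $\naf q$ true if
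$q\notin M$, and call a rule true if its head is true or some member of its body
is not. The members of $\overline M$ are true by definition, and those of $\pi$
are true because $N$ is a model of $\pi^M$.

It remains to check, by induction on derivations and for all $\Delta$ at once,
that if $\Delta\vdash\phi$ and all members of $\Delta$ are true, then $\phi$ is
true. This is immediate for $\phi\in\Delta$ and for \MP. In \Res, the deleted
atoms have true negations, so they lie outside $M$ and hence outside $N$. A
disjunct in $N$ therefore survives. In \RBC, some $q_i$ is true, and the
induction hypothesis applies to $\Delta,q_i\vdash H$.
\end{proof}

The next two propositions are the two directions of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:to}
If $M$ is a stable model of $\pi$, then \eqref{eq:fix} holds.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sound} with $N=M$, every atom derivable from $\Theta$ is in
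$M$. Suppose that $\Theta\nvdash p$ for some $p\in M$, and choose a maximal
$N\subseteq M$ such that
\[
  \Theta,N\nvdash p.
\]
Then $p\notin N$, so $N\subsetneq M$. Since $M$ is a minimal model of $\pi^M$,
the set $N$ violates some rule $B\to H$ of $\pi^M$. By \MP, $\Theta,N\vdash H$.
The head $H$ misses $N$, but it meets $M$, because $B\subseteq M$ and $M$ is a
model of $\pi^M$. Deleting the disjuncts outside $M$ by \Res\ thus gives
\[
  \Theta,N\vdash q_1\vee\dots\vee q_n,
  \qquad\text{where } n\geq1 \text{ and } q_1,\dots,q_n\in M\setminus N.
\]
By the maximality of $N$, we have $\Theta,N,q_i\vdash p$ for every $i$. Hence
$\Theta,N\vdash p$ by \RBC, a contradiction.
\end{proof}

\begin{proposition}
\label{prop:from}
If \eqref{eq:fix} holds, then $M$ is a stable model of $\pi$.
\end{proposition}

\begin{proof}
Suppose that $M$ violates a rule $B\to H$ of $\pi^M$. By~\eqref{eq:fix} the
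atoms of $B$ are derivable from $\Theta$, so $\Theta\vdash H$ by \MP. All the
disjuncts of $H$ lie in $\Atoms(\pi)\setminus M$, so by \Res\ we may delete all
but the first. Thus $\Theta$ derives an atom of $\Atoms(\pi)\setminus M$,
contrary to~\eqref{eq:fix}. Hence $M$ is a model of $\pi^M$. It is minimal,
since by~\eqref{eq:fix} and Lemma~\ref{lem:sound} every model $N\subseteq M$ of
$\pi^M$ contains $M$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{note}
The finiteness of $\pi$ was used only to choose a maximal $N$ in
Proposition~\ref{prop:to}. A derivation uses finitely many premises, so the
family of sets $N\subseteq M$ with $\Theta,N\nvdash p$, which contains
$\emptyset$, is closed under unions of chains. By Zorn's lemma it has a maximal
member. Theorem~\ref{thm:main} therefore also holds for infinite sets of rules,
each with a finite body and a finite nonempty head.
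\end{note}

\section{Extended Disjunctive Logic Programs}
\label{sec:extended}

As in~\cite{HA25}, explicit negation is handled by renaming. A
\emph{$\neg$-literal} is an atom $p$ or its explicit negation $\neg p$.

\begin{definition}
\emph{Extended disjunctive logic programs} and their \emph{paraconsistent stable
models}~\cite{SI95} are defined by replacing atoms with $\neg$-literals
throughout Definitions~\ref{def:dlp} and~\ref{def:stable}, including in the
heads of rules. In particular, a model may contain both $p$ and $\neg p$.
\end{definition}

Rename each $\neg$-literal $p$ as a fresh atom $p^+$, and each $\neg$-literal
$\neg p$ as a fresh atom $p^-$. Write $\pi^\pm$ and $M^\pm$ for the results of
this renaming on a program $\pi$ and on a set $M$ of $\neg$-literals.

\begin{corollary}
For an extended disjunctive logic program $\pi$, the map
$M\mapsto\overline{M^\pm}$ is a bijection from the paraconsistent stable models
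of $\pi$ onto the stable extensions of $\ABF(\pi^\pm)$.
\end{corollary}

\begin{proof}
The renaming is a bijection between $\neg$-literals and fresh atoms. Both it and
its inverse preserve inclusions, reducts and violations of rules. It therefore
maps the paraconsistent stable models of $\pi$ bijectively onto the stable
models of $\pi^\pm$. Now apply Theorem~\ref{thm:main} to $\pi^\pm$.
\end{proof}

\section{Related Work and Conclusion}
\label{sec:related}

The closest work is~\cite{HA25}. To derive the atoms of a stable model $M$, its
authors show that $M$ is the only two-valued model over $\Atoms(\pi)$ of the
consequences of $\pi\cup\overline M$. They then invoke their Lemma~1(b),
according to which every disjunction that follows classically from a set of
rules and negated atoms is derivable from that set. Avoiding this step does more
than shorten the proof. The lemma does not hold in that generality, even for a
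satisfiable set and an atomic conclusion.

\begin{example}
\label{ex:incomplete}
Let $\Delta=\{{\to p\vee q},\ q\to s,\ \naf s\}$. When $\naf$ is read as
classical negation, $\Delta$ is satisfiable and entails $p$. Now let
$T=\Delta\cup\{p\vee q,\ q,\ s\}$. By induction on derivations, everything
derivable from a subset of $T$ belongs to $T$:
\begin{itemize}
\item For \MP, the heads of both rules in $T$ belong to $T$.
\item \Res\ can delete nothing. The only negated atom in $T$ is $\naf s$, and
  the only disjunction in $T$ that contains $s$ is $s$ itself.
\item For \RBC, every disjunction in $T$ has a disjunct in $T$, and the
  induction hypothesis applies to the corresponding case.
\end{itemize}
As $p\notin T$, we conclude that $\Delta\nvdash p$.
\end{example}

The obstacle is that the case $q$ leads to a conflict, and $\mathfrak L$ has no
rule for discarding such a case. In Proposition~\ref{prop:to} no conflict can
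arise, because the disjuncts outside $M$ are deleted before the cases are
opened. That proposition also shows that the instance of completeness needed
in~\cite{HA25} is correct.

For programs without disjunction, the characterization of stable models
by~\eqref{eq:fix} is standard; see~\cite{BDKT97,ST16}. For disjunctive programs,
Pearce~\cite{Pe99} proved an intuitionistic counterpart: $M$ is stable iff
$\pi\cup\overline M$ is intuitionistically consistent and intuitionistically
entails every atom of $M$ (see also~\cite[Theorem~4.1]{ONA04}). To deduce
Theorem~\ref{thm:main} from this, one would still have to convert intuitionistic
derivations into derivations in $\mathfrak L$. This cannot be done in general,
since the entailment in Example~\ref{ex:incomplete} is intuitionistically valid.

Branching on the head of a violated rule is the basic step of model generation
in the style of Manthey and Bry~\cite{MB88}. Presa, D'Asaro and
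Badino~\cite[Lemma~21]{PDB26} use the same step in a completeness proof for a
calculus of conditional imperatives and permissives.
Proposition~\ref{prop:to} carries out this step inside a fixed minimal model.

Other argumentative accounts of disjunctive programs use different frameworks.
Wang~\cite{Wang00} admits disjunctions of negated atoms as assumptions, and
Bochman~\cite{Bo03} admits collective attacks on sets of assumptions.
Wakaki~\cite{Wa24} builds on the framework of~\cite{HA19}, with additional
rules, to treat the answer sets of extended programs. None of these results is
used above.

To conclude, the correspondence rests on two observations. An atom derivable
from $\pi\cup\overline M$ belongs to every model of $\pi^M$ contained in $M$.
And if $M$ is stable, then every proper subset of $M$ violates a rule of $\pi^M$
on whose head one can reason by cases.

\begin{thebibliography}{99}

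\bibitem{Bo03}
A.~Bochman.
Collective argumentation and disjunctive logic programming.
\emph{Journal of Logic and Computation}, 13(3):405--428, 2003.

\bibitem{BDKT97}
A.~Bondarenko, P.~M. Dung, R.~Kowalski, and F.~Toni.
An abstract, argumentation-theoretic approach to default reasoning.
\emph{Artificial Intelligence}, 93:63--101, 1997.

\bibitem{CS17}
M.~Caminada and C.~Schulz.
On the equivalence between assumption-based argumentation and logic programming.
\emph{Journal of Artificial Intelligence Research}, 60:779--825, 2017.

\bibitem{GL91}
M.~Gelfond and V.~Lifschitz.
Classical negation in logic programs and disjunctive databases.
\emph{New Generation Computing}, 9:365--385, 1991.

\bibitem{HA19}
J.~Heyninck and O.~Arieli.
An argumentative characterization of disjunctive logic programming.
In \emph{Proceedings of EPIA 2019, Part II}, LNCS 11805, pages 526--538.
Springer, 2019.

\bibitem{HA25}
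J.~Heyninck and O.~Arieli.
Argumentative characterizations of (extended) disjunctive logic programs.
\emph{Theory and Practice of Logic Programming}, 2025.
doi:10.1017/S1471068425100070. Preprint arXiv:2306.07126.

\bibitem{MB88}
R.~Manthey and F.~Bry.
SATCHMO: A theorem prover implemented in Prolog.
In \emph{Proceedings of CADE-9}, LNCS 310, pages 415--434. Springer, 1988.

\bibitem{ONA04}
M.~Osorio, J.~A. Navarro, and J.~Arrazola.
Applications of intuitionistic logic in answer set programming.
\emph{Theory and Practice of Logic Programming}, 4(3):325--354, 2004.
Preprint arXiv:cs/0305046.

\bibitem{Pe97}
D.~Pearce.
A new logical characterisation of stable models and answer sets.
In \emph{Non-Monotonic Extensions of Logic Programming}, LNCS 1216,
pages 57--70. Springer, 1997.

\bibitem{Pe99}
D.~Pearce.
Stable inference as intuitionistic validity.
\emph{Journal of Logic Programming}, 38(1):79--91, 1999.

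\bibitem{PDB26}
D.~Presa, F.~A. D'Asaro, and M.~Badino.
A counterexample to KL$_1$ completeness and a complete disjunctive calculus.
Preprint arXiv:2610.37107, 2026.

\bibitem{Pr91}
T.~C. Przymusinski.
Stable semantics for disjunctive programs.
\emph{New Generation Computing}, 9:401--424, 1991.

\bibitem{SI95}
C.~Sakama and K.~Inoue.
Paraconsistent stable semantics for extended disjunctive programs.
\emph{Journal of Logic and Computation}, 5(3):265--285, 1995.

\bibitem{ST16}
C.~Schulz and F.~Toni.
Justifying answer sets using argumentation.
\emph{Theory and Practice of Logic Programming}, 16(1):59--110, 2016.

\bibitem{Wa24}
T.~Wakaki.
Assumption-based argumentation for extended disjunctive logic programming and
its relation to nonmonotonic reasoning.
\emph{Argument \& Computation}, 15(3):309--353, 2024.

\bibitem{Wang00}
K.~Wang.
Argumentation-based abduction in disjunctive logic programming.
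\emph{Journal of Logic Programming}, 45:105--141, 2000.

\end{thebibliography}

\end{document}
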